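# A Catalan Lower Bound for Bilinear Propagation of Gaussian Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian belief functions on $n$ variables are encoded by real vectors, taken up to scale. If combination is bilinear, marginalization is linear, and distinct one-variable marginals have distinct codes, the number of coordinates is shown to be at least the Catalan number $\mathrm{Cat}_{n+1}$. This holds already for nondegenerate belief functions with mean zero, and no regularity of the encoding is assumed. If the encoding is continuous and one-to-one on all Gaussian distributions, including degenerate ones, bilinear combination alone forces $\mathrm{Cat}_{n+2}-\mathrm{Cat}_{n+1}$ coordinates. Both bounds are attained, by rules that apply unless two belief functions share a certain variable or a vacuous direction is eliminated. An exponential bound is also proved for formulas that give a combined variance as a ratio of polynomials of fixed degree.

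## INTRODUCTION

Liu (1995), following Dempster (1990), proved that Gaussian belief functions satisfy the axioms of Shenoy and Shafer (1990) and can therefore be propagated in join trees. He uses two representations. In variable space, marginalization deletes entries, but combination requires sweep operators. In configuration space, combination adds entries, but marginalization requires a matrix inversion.

Belief functions on a finite frame have one representation that serves both purposes. On mass functions, taken up to scale, Dempster's rule is bilinear and marginalization is linear. We ask how many coordinates such a representation needs in the Gaussian case, when the computation is exact. The answers, without and with means, are

$$\alpha_n=\binom{2n}{n}-\binom{2n}{n-2}=\mathrm{Cat}_{n+1},\qquad \beta_n=\binom{2n+1}{n}-\binom{2n+1}{n-2}=\mathrm{Cat}_{n+2}-\mathrm{Cat}_{n+1}.$$

These sequences begin $2,5,14,42$ and $3,9,28,90$, and both have order $4^n/n^{3/2}$. The bound $\alpha_n$ applies to arbitrary encodings that separate one-variable marginals. The bound $\beta_n$ applies to continuous encodings of Gaussian distributions that separate point masses, and it needs no assumption about marginalization.

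The encoding that attains the bounds adapts a known idea. Riccati recursions have long been studied on the Lagrangian Grassmannian (Shayman 1986), and Sabot (2003) used an exterior algebra to linearize Schur complements of quadratic forms. We carry this over to belief functions with means and certainty spaces.

The lower bounds are the contribution of this paper. They use the dimension of a space of partial derivatives, a measure due to Nisan and Wigderson (1997). Shafiei (2013) showed that this dimension is $\mathrm{Cat}_{n+1}$ for the symmetric determinant. Andrews and Forbes (2022) showed that it is at least $\binom{2r}{r}$ for every nonzero member of the ideal of $r\times r$ minors of a generic nonsymmetric matrix. Our Lemma 3 treats multiples of symmetric and bordered determinants, and shares with their proof the idea of degenerating to a highest weight vector. Those two results concern given polynomials. An encoding, however, may be transcendental or even nonmeasurable, and may be rescaled arbitrarily at each input. To our knowledge, no lower bound was known for such encodings.

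Section 2 defines codes and Section 3 constructs the optimal one. Sections 4 and 5 prepare the lower bounds, which are proved in Section 6. Section 7 treats rules of higher degree.

## REPRESENTATION BY CODES

As in Liu (1995), a Gaussian belief function Bel on a variable space $\mathbf U$ is a quintuplet $(\mathbf C,\mathbf B,\mathbf L,\pi,E)$. The certainty, belief and label spaces satisfy $\mathbf C\subseteq\mathbf B\subseteq\mathbf L\subseteq\mathbf U$. The expectation $E$ and the covariance $\pi$ are defined on $\mathbf B$, and $\mathbf C$ is the null space of $\pi$. The marginal on $\mathbf M\subseteq\mathbf L$ intersects the three spaces with $\mathbf M$ and restricts $\pi$ and $E$.

Let $\hat{\mathbf L}=\mathbf L\oplus\mathbb R1$ be the space of affine variables, regarded as functions of the configuration. A *presentation* of Bel is a list $c_1,\dots,c_k,b_1,\dots,b_r$ of affine variables with expectation zero such that:

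- the linear parts of the $c_i$ form a basis of $\mathbf C$;
- the linear parts of the $b_j$ complete this to a basis of $\mathbf B$ and are orthonormal for $\pi$.

In configuration space, Bel is equivalently given by its label, the certainty hyperplane $\mathbf C^*=\{c_1=\dots=c_k=0\}$, and the restriction of $Q=\sum b_j^2$ to $\mathbf C^*$, up to an additive constant. Combination intersects the hyperplanes and adds the functions $Q$ (Liu 1995, Theorem 4).

Fix a basis $V_1,\dots,V_n$ of $\mathbf L$, with $n\ge1$. The belief functions with $\mathbf B=\mathbf L$ are the Gaussian distributions, with mean $\mu$ and positive semidefinite covariance $\Sigma$. We call Bel *regular* if in addition $\mathbf C=0$. In that case put $K=\Sigma^{-1}$ and $h=K\mu$, so that $Q=V^TKV-2h^TV+\text{const}$.

The pairs $x=(K,h)$ form an open convex cone $\Omega$, on which combination is addition. We call Bel *centered* if $E=0$. The centered regular belief functions form the cone $\Omega_0$ of positive definite matrices $K$.

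A *code of length $N$* for a set of belief functions is any map $\rho$ from that set to the nonzero vectors of an $N$-dimensional real space. Write $u\sim v$ if $u$ is a nonzero multiple of $v$. The code is *faithful* if the induced map into projective space is one-to-one, and *continuous* if that map is continuous.

A code has *linear updates* on $\Omega$ if for every $y\in\Omega$ there is a linear map $T_y$ with

$$T_y\,\rho(x)\sim\rho(x+y)\qquad\text{for all }x\in\Omega. \tag{1}$$

The definition on $\Omega_0$ is the same. A bilinear rule of combination implies (1). We assume nothing about how $T_y$ depends on $y$.

## REPRESENTATION IN AN EXTERIOR ALGEBRA

Consider the exterior algebra of $\hat{\mathbf U}\oplus\mathbf U$. For an affine variable $a$, let $a'$ be its copy in the first summand, and let $a''$ be the copy of its linear part in the second. Define a linear map $\theta$ on polynomials of degree at most two by

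$$\theta(ab)=\tfrac12(a'b''+b'a'').$$

The values of $\theta$ commute and are nilpotent. Also $\theta(1)=0$ and $\theta(a^2)^2=0$. Given a presentation, put $\gamma=\prod_i\theta(c_i^2)$ and

$$m(\mathrm{Bel})=\gamma\prod_j\bigl(1+\theta(b_j^2)\bigr)=\gamma\exp\theta(Q). \tag{2}$$

Below, the minors of a matrix include the empty minor $1$.

**Lemma 1.** Up to scale, $m(\mathrm{Bel})$ does not depend on the presentation, and $m$ is a faithful code for the belief functions with label $\mathbf L$. On Gaussian distributions its coordinates are, up to fixed signs and a common scale, the minors of $(\Sigma\mid\mu)$. In particular it is continuous there.

*Proof:* The element $\gamma$ is nonzero, and a change of basis of the $c_i$ only rescales it. It determines $\mathbf C^*$, because $a'\gamma=0$ exactly when $a$ lies in the span of the $c_i$.

We have $\gamma\,\theta(c_ia)=0$ for every $a$. Extending $c_1,\dots,c_k,1$ to a basis of $\hat{\mathbf L}$, we see that $\gamma\,\theta(P)=0$ exactly when $P$ is constant on $\mathbf C^*$. Thus (2) depends, up to scale, only on the representation in configuration space. Its two lowest terms, $\gamma$ and $\gamma\,\theta(Q)$, determine that representation.

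For regular Bel,
$$\theta(Q)=\sum_{i,j} K_{ij}V_i'V_j''-\sum_j h_j1'V_j'',$$
so the coordinates of $\exp\theta(Q)$ are the signed minors of $(K\mid h)$. These are the maximal minors of $(I\mid K\mid h)$. Multiplying this matrix by $\Sigma$ shows that the coordinates of $\det\Sigma\cdot\exp\theta(Q)$ are the signed minors of $(\Sigma\mid\mu)$.

Let $\Sigma$ have orthonormal eigenvectors $u_j$ and eigenvalues $\sigma_j$, and put $a_j=u_j^T(V-\mu)$. Then
$$\det\Sigma\cdot\exp\theta(Q)=\prod_j\bigl(\sigma_j+\theta(a_j^2)\bigr).$$
The right side remains a nonzero multiple of (2) when some $\sigma_j$ vanish. The description by minors therefore extends to that case by continuity. ∎

Next we count coordinates. Let $Z$ be a symmetric $n\times n$ matrix of indeterminates and $z$ a column of indeterminates. Let $P_k$ $(0\le k\le n)$ be the complex span of the $k\times k$ minors of $Z$. Let $P_k'$ $(0\le k<n)$ be the span of the minors of $(Z\mid z)$ of order $k+1$ that use the last column. The group $GL_n(\mathbb C)$ acts by $p^g(Z,z)=p(g^TZg,g^Tz)$.

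**Lemma 2.** The modules $P_k$ and $P_k'$ are irreducible. Moreover $\sum_k\dim P_k=\alpha_n$ and $\sum_k\dim P_k'=\beta_n-\alpha_n$.

*Proof:* We use three standard facts about Schur modules (Goodman and Wallach 2009).

- Only diagrams with even rows occur among the polynomials in $Z$.
- For $p\ge q$, the module $\Lambda^p\mathbb C^n\otimes\Lambda^q\mathbb C^n$ is the sum, without repetition, of the modules with column lengths $(p+j,q-j)$, $0\le j\le q$.
- Tensoring with $\mathbb C^n$ adds one box to a diagram in all possible ways.

Now $P_k$ is a nonzero quotient of $\Lambda^k\otimes\Lambda^k$, so it is the module with columns $(k,k)$. Likewise $P_k'$ is a nonzero quotient of $\Lambda^{k+1}\otimes\Lambda^k$. Expansion along the last column embeds it in $P_k\otimes\mathbb C^n$, so it is the module with columns $(k+1,k)$.

By the second fact, the module with columns $(p,q)$ has dimension $\binom np\binom nq-\binom n{p+1}\binom n{q-1}$. Vandermonde's identity gives the sums $\alpha_n$ and $\binom{2n}{n-1}-\binom{2n}{n-3}=\beta_n-\alpha_n$. ∎

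**Theorem 1.** For a label $\mathbf L$ of dimension $n$, the vectors $m(\mathrm{Bel})$ span a space of dimension $\beta_n$. The centered ones span a space of dimension $\alpha_n$. Furthermore:

(1) (Combination) If $\mathbf C_1\cap\mathbf C_2=0$, then $m(\mathrm{Bel}_1)\,m(\mathrm{Bel}_2)\sim m(\mathrm{Bel}_1\oplus\mathrm{Bel}_2)$.

(2) (Marginalization) For each $\mathbf M\subseteq\mathbf L$ there is a linear map $\Pi$ such that $\Pi\,m(\mathrm{Bel})\sim m(\mathrm{Bel}^{\downarrow\mathbf M})$ whenever $\mathbf B+\mathbf M=\mathbf L$.

*Proof:* For regular belief functions the coordinates are the minors of $(K\mid h)$, so Lemma 2 gives the dimensions. Every other vector (2) is a limit of multiples of regular ones. Indeed, replace $\theta(c_i^2)$ by $\varepsilon+\theta(c_i^2)$, and insert a factor $1+\varepsilon\theta(a^2)$ for each $a$ in a basis of a complement of $\mathbf B$ in $\mathbf L$. This preserves centering.

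Part (1) follows from formula (2), since the two lists of certain variables together are independent and the functions $Q$ add.

For part (2), it suffices to treat a subspace $\mathbf M$ of codimension one. By the modular law, the hypothesis persists along a chain of such subspaces. Choose a linear functional $s$ on $\hat{\mathbf L}$ with kernel $\hat{\mathbf M}$. Let $\iota'$ and $\iota''$ be contraction with $s$ in the first and second summands, and put $\Pi=\iota''\iota'$. If $y$ involves only $\hat{\mathbf M}$, then
$$\Pi y=0,\qquad \Pi\bigl(\theta(a^2)y\bigr)=s(a)^2y.$$

Choose a presentation with exactly one member $a$ outside $\hat{\mathbf M}$. If $\mathbf C\not\subseteq\mathbf M$, this is done by subtracting multiples of one $c_i$ from the other members. Otherwise it is done by an orthogonal transformation of the $b_j$. The remaining members present the marginal. The map $\Pi$ replaces the factor belonging to $a$ in (2) by the nonzero number $s(a)^2$. ∎

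**Example 1.** For $n=1$, write the code as $(\sigma^2,1,\mu)$. Certainty is $(0,1,\mu)$ and ignorance is $(1,0,0)$. Dempster's rule becomes
$$(x_0,x_1,x_2)\cdot(y_0,y_1,y_2)=(x_0y_0,\;x_0y_1+x_1y_0,\;x_0y_2+x_2y_0).$$

Both provisos in Theorem 1 hold for regular belief functions. The first cannot be removed for any faithful continuous code when $n\ge2$. Centered distributions carried by two lines through the origin combine to a point mass if the lines differ, but not if they coincide.

## MULTIPLES OF THE DETERMINANT

For finitely many complex polynomials, let $\operatorname{der}(\cdot)$ be the dimension of the span of all their partial derivatives, including those of order zero. It is unchanged by invertible affine substitutions. For polynomials of bounded degree, $\operatorname{der}\le N$ is a rank condition on the coefficients. It is therefore Zariski closed and preserved under limits.

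We use Borel's fixed point theorem (Borel 1991, Theorem 10.4): a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.

Put $D_0=\det K$ and $(D_1,\dots,D_n)^T=\operatorname{adj}(K)\,h$. Recall that the symmetric determinant is an irreducible polynomial.

**Lemma 3.** For every nonzero polynomial $H(K)$,
$$\operatorname{der}(HD_0)\ge\alpha_n,\qquad \operatorname{der}(HD_0,HD_1,\dots,HD_n)\ge\beta_n.$$
The first inequality is strict unless $H$ is constant.

*Proof:* Consider either inequality, and let $N$ be its left side. By substituting $(tK,th)$, rescaling, and letting $t\to\infty$, we may replace $H$ by its top homogeneous part. Let $d$ be its degree.

The substitution $(K,h)\mapsto(gKg^T,gh)$ multiplies $D_0$ by $(\det g)^2$ and the column $(D_i)$ by $(\det g)^2g^{-T}$. The forms $H$ of degree $d$ whose left side is at most $N$ thus make up a nonempty $GL_n$-stable projective variety. By Borel's theorem, we may assume that $H(gKg^T)$ is a multiple of $H(K)$ for every invertible upper triangular $g$.

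Let $\partial$ be the symmetric matrix with diagonal entries $\partial/\partial K_{ii}$ and off-diagonal entries $\frac12\,\partial/\partial K_{ij}$. Define a linear map $\Phi$ on each $P_k$ and each $P_k'$ by
$$\Phi(p)=p(\partial)(HD_0),\qquad \Phi\Bigl(\sum_jp_j(Z)z_j\Bigr)=\sum_jp_j(\partial)(HD_j).$$
We claim that $\Phi$ is one-to-one on each of these modules.

For upper triangular $g$, the chain rule shows that $\Phi(p^g)(gKg^T,gh)$ is a nonzero multiple of $\Phi(p)(K,h)$. So the kernel is stable under the triangular group, and a nonzero kernel contains an eigenvector of that group. An irreducible module has only one such line, its highest weight line. With $I=\{1,\dots,k\}$ and $J=\{1,\dots,k+1\}$, these lines in $P_k$ and $P_k'$ are spanned by
$$\det Z_{II}\qquad\text{and}\qquad\det(Z_{JI}\mid z_J)=\sum_{j\in J}A_j(Z)z_j,$$
where $A_j(Z)$ is the $(j,k+1)$ cofactor of $Z_{JJ}$. It remains to show that $\Phi$ kills neither.

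We use the Fischer inner product $\langle F,G\rangle=(\bar F(\partial)G)(0)$ on polynomials in $K$. It is positive definite, and multiplication by a real polynomial $A$ is adjoint to $A(\partial)$.

First grade by degree in the entries of $K_{II}$. The top part of $HD_0$ is $G\det K_{II}$, where $G\ne0$ is the top part of $H$ times the complementary principal minor. Since
$$\bigl\langle G,\ \det(\partial_{II})(G\det K_{II})\bigr\rangle=\|G\det K_{II}\|^2>0,$$
one graded part of $\Phi(\det Z_{II})$ is nonzero.

Next grade by degree in the entries of $K_{JJ}$. For $j\in J$, the coefficient of $h_{k+1}$ in $HD_j$ is $H$ times the $(j,k+1)$ cofactor of $K$. Its top part is $GA_j(K)$, where now $G\neq0$ is the top part of $H$ times $\det K_{J^cJ^c}$. Since
$$\Bigl\langle G,\ \sum_jA_j(\partial)(GA_j)\Bigr\rangle=\sum_j\|GA_j\|^2>0,$$
the second vector is not killed either. This proves the claim.

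The images $\Phi(P_k)$ and $\Phi(P_k')$ have the distinct bidegrees $(d+n-k,0)$ and $(d+n-1-k,1)$ in $(K,h)$. Their dimensions therefore add, and Lemma 2 gives both inequalities. If $d>0$, the constant $1$ is a further element of the derivative space of $HD_0$. ∎

## COMBINATION AS TRANSLATION

We now show that (1) forces polynomials to appear in a code, however irregular it is. Let $\Gamma$ be $\Omega$ or $\Omega_0$, and let $X$ be the vector space it spans. A point of $X$ is *rational* if all its entries are.

**Lemma 4.** Let $\rho$ be a code of length $N$ with linear updates on $\Gamma$. There are a point $x_0\in\Gamma$, a subspace $W\subseteq\mathbb R^N$, a vector $w\in W$, and a group homomorphism $R:X\to GL(W)$ such that $R(y)\sim T_y|_W$ for $y\in\Gamma$ and
$$\rho(x)\sim R(x)w\qquad\text{for }x\in x_0+\Gamma. \tag{3}$$

Decompose $W\otimes\mathbb C$ into generalized joint eigenspaces $W_\chi$, indexed by distinct homomorphisms $\chi:X\to\mathbb C^\times$. For rational $x$, the component of $R(x)w$ in $W_\chi$ is $\chi(x)p_\chi(x)$. Here $p_\chi:X\to W_\chi$ is a polynomial map whose coordinates span a space closed under differentiation.

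*Proof:* Choose $x_0$ so that $W=\operatorname{span}\rho(x_0+\Gamma)$ has least dimension. For $y\in\Gamma$, the space $T_yW=\operatorname{span}\rho(x_0+y+\Gamma)$ lies in $W$, so it equals $W$. From now on we regard $T_y$ as an invertible map of $W$.

Let $\mathcal Z$ be the algebra of linear maps of $W$ that have every vector of $\rho(x_0+\Gamma)$ as an eigenvector. It is diagonal in a basis chosen from these vectors. Let $W_1,\dots,W_r$ be its joint eigenspaces. Each vector of $\rho(x_0+\Gamma)$ lies in one of them.

By (1) we have $T_y^{-1}\mathcal ZT_y\subseteq\mathcal Z$, with equality by dimension. Hence $T_y$ permutes the $W_i$. Also $T_{y+z}^{-1}T_yT_z\in\mathcal Z$, so these permutations multiply when the arguments add. The permutation for $y$ is thus the $r!$-th power of the one for $y/r!$, and so it is trivial. Since
$$T_y\rho(x_0+z)\sim T_z\rho(x_0+y),$$
all vectors of $\rho(x_0+\Gamma)$ lie in the same $W_i$. Therefore $r=1$, the algebra $\mathcal Z$ consists of scalars, and $T_yT_z\sim T_{y+z}$.

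Taking determinants gives $T_yT_z=\pm T_zT_y$. As $T_y\sim T_{y/2}^2$, the maps in fact commute. Let $R(y)$ be the positive multiple of $T_{y/2}^2$ with determinant one. Then $R(y)R(z)=R(y+z)$, and $R$ extends to the group $X=\Gamma-\Gamma$. Fix $y\in\Gamma$ and put $w=R(-x_0-y)\rho(x_0+y)$. The last display now gives (3).

On $W_\chi$, the maps $\chi(x)^{-1}R(x)$ are unipotent and commute. Their logarithms are additive in $x$, hence linear over $\mathbb Q$. At rational points they therefore agree with a real-linear map $\nu(x)$ whose values are commuting nilpotent maps. Put $p_\chi(x)=\exp(\nu(x))w_\chi$, where $w_\chi$ is the component of $w$. The derivative of $p_\chi$ in the direction $y$ is $\nu(y)p_\chi$, which proves the last assertion. ∎

## LOWER BOUNDS FOR LINEAR RULES

The first bound needs only one linear marginalization, onto a single variable.

**Theorem 2.** Let $\rho$ be a code of length $N$ with linear updates on $\Omega_0$. Suppose that
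$$\Pi\rho(\mathrm{Bel})\sim\rho_1(\mathrm{Bel}^{\downarrow V_1})\qquad\text{on }\Omega_0,$$
where $\Pi$ is linear and $\rho_1$ is a faithful code, of any length, for these marginals. Then $N\ge\alpha_n$.

If $n\ge2$ and $N=\alpha_n$, there is a linear isomorphism $A$ with $\rho(K)\sim A\,m(K)$ for all rational $K\in\Omega_0$. This holds for all $K\in\Omega_0$ if $\rho$ is continuous.

*Proof:* For $n=1$, faithfulness gives $N\ge2$. Let $n\ge2$ and apply Lemma 4, writing $K_0$ for $x_0$.

Fix a rational $c>(K_0)_{11}$ and a rational $K_1\in K_0+\Omega_0$ with $(K_1^{-1})_{11}\ne1/c$. Since $\rho_1$ is faithful, we can compose $\Pi$ with a linear functional to obtain a functional $\ell$ such that
$$\ell\rho(K_1)\neq0,\qquad \ell\rho(K)=0\ \text{ whenever }(K^{-1})_{11}=1/c.$$
Let $E_{11}$ be the matrix unit, and put $q_\chi(P)=\ell\,p_\chi(cE_{11}+P)$. By the choice of $K_1$, some $q_\chi$ is nonzero. We show that every $q_\chi$ is divisible by $\det P$.

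Let $z$ be a rational vector with $z_1=1$ and $z^TK_0z<c$. Put
$$X_z=\{P\in X:Pz=0\},\qquad O_z=(cE_{11}+X_z)\cap(K_0+\Omega_0).$$
The form $cE_{11}-K_0$ is positive on $z$. Adding a large positive semidefinite matrix with kernel $\mathbb Rz$ makes it positive definite, so $O_z$ is nonempty. Every $K\in O_z$ satisfies $Kz=ce_1$, and hence $(K^{-1})_{11}=1/c$. By (3), $\ell$ vanishes on
$$Y=\operatorname{span}\{R(K)w:K\in O_z\}.$$

The set $O_z$ is stable under adding positive semidefinite members of $X_z$, and these generate $X_z$ as a group. Since $Y$ has finite dimension, it is stable under $R(X_z)$. It therefore contains $R(cE_{11}+P)w$ for every $P\in X_z$.

Suppose the characters $\chi$ remain distinct on $X_z$. Then $Y\otimes\mathbb C$ is the sum of its intersections with the $W_\chi$. So each $q_\chi$ vanishes at the rational points of $X_z$, and hence on $X_z$.

This supposition fails for only finitely many $z$. Under the trace pairing, the annihilator of $X_z$ consists of the quadratic forms divisible by the linear form $z$. No nonzero quadratic form has three nonproportional linear factors, so any three of the spaces $X_z$ span $X$. Two distinct characters can thus agree on at most two of them.

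Write $z=(1,\bar z)$ and $G_z=(-\bar z\mid I_{n-1})$. The polynomial $q_\chi(G_z^TSG_z)$ vanishes for all symmetric $S$ and for a Zariski dense set of $\bar z$. It therefore vanishes identically. The complex matrices $G_z^TSG_z$ are dense in the hypersurface $\det P=0$, so $\det P$ divides $q_\chi$.

For a nonzero $q_\chi$, Lemmas 3 and 4 give
$$\alpha_n\le\operatorname{der}(q_\chi)\le\dim W_\chi\le N.$$

Suppose equality holds. Then $W_\chi=\mathbb C^N$, so $\chi$ and $p_\chi$ are real, and $q_\chi$ is a constant multiple of $\det P$ by Lemma 3. The span of the coordinates of $p_\chi$ is closed under differentiation, hence under translation. It thus contains $\det K$ and all its derivatives. By Lemmas 2 and 3, these span exactly the $\alpha_n$-dimensional space of minors of $K$. Hence $p_\chi(K)=A\,m(K)$ with $A$ invertible.

Finally, each $T_y$ is now invertible on all of $\mathbb R^N$. So (1) extends (3) to every $K\in\Omega_0$, and the last two assertions follow. ∎

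The second bound concerns combination alone. It shows that admitting certainty as a limit of Gaussian belief already forces exponentially many coordinates. Write $\delta_\mu$ for the point mass at $\mu$.

**Theorem 3.** Let $\rho$ be a continuous code of length $N$ for all Gaussian distributions on $n$ variables. Suppose that it has linear updates on $\Omega$, and that distinct point masses have nonproportional codes. Then $N\ge\beta_n$.

*Proof:* Apply Lemma 4. Let $x=(K,K\mu)\in\Omega$ and $y\in X$. As $t\to\infty$, the point $tx+y$ eventually lies in $x_0+\Omega$, and its distribution tends to $\delta_\mu$. So both $R(tx)w$ and $R(y)R(tx)w$ tend projectively to $\rho(\delta_\mu)$.

It follows that $\rho(\delta_\mu)$ lies in $W$ and is a joint eigenvector of $R$. Its character $\chi$ is real. By continuity and the connectedness of $\mathbb R^n$, this character does not depend on $\mu$.

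Project onto $W_\chi$. For rational $x\in\Omega$, we find that $p_\chi(tx)$ tends projectively to $\rho(\delta_\mu)$ as $t\to\infty$ through integers. Let $f\ne0$ be the top homogeneous part of the real polynomial map $p_\chi$. Then $\operatorname{der}(f)\le N$, and $f(K,K\mu)$ is a multiple, possibly zero, of $\rho(\delta_\mu)$. This holds at rational points of $\Omega$, and so on all of $\Omega$ by continuity.

Choose a coordinate $f_0$ of $f$, a matrix $K_1\in\Omega_0$, and a nonempty open set of $\mu$ on which $f_0(K_1,K_1\mu)\ne0$. On this set the map
$$\varphi(\mu)=f(K_1,K_1\mu)/f_0(K_1,K_1\mu)$$
is smooth and one-to-one, and $f(K,K\mu)=f_0(K,K\mu)\varphi(\mu)$ for all $K\in\Omega_0$.

By the constant rank theorem, $\varphi$ has rank $n$ at some $\mu_0$. One coordinate of $\varphi$ is constantly $1$, so $\varphi(\mu_0)$ and the $n$ partial derivatives at $\mu_0$ are independent. Hence there are linear combinations $f_1,\dots,f_n$ of the coordinates of $f$ with
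$$f_i\bigl(K,K(\mu_0+u)\bigr)=f_0\bigl(K,K(\mu_0+u)\bigr)\,\bigl(u_i+O(|u|^2)\bigr).$$

Make the invertible substitution $h\mapsto K\mu_0+\varepsilon h$, divide $f_1,\dots,f_n$ by $\varepsilon$, and let $\varepsilon\to0$. On $\Omega$, the polynomials $f_0,\dots,f_n$ so transformed converge to
$$q(K),\quad q(K)(K^{-1}h)_1,\ \dots,\ q(K)(K^{-1}h)_n,$$
where $q(K)=f_0(K,K\mu_0)$ is not the zero polynomial. The degrees are bounded, so the limits are polynomials and together have $\operatorname{der}\le N$.

Since $q(K)K^{-1}$ is polynomial and $\det K$ is irreducible, $q=H\det K$ for some nonzero polynomial $H$. The limits are then $HD_0,\dots,HD_n$, and Lemma 3 gives $N\ge\beta_n$. ∎

By Lemma 1 and Theorem 1, the code $m$ attains both bounds. The two familiar codes, of quadratic length, show the role of the hypotheses. The code $(1,\Sigma,\mu)$ is continuous and has linear marginalization. The code $(1,K,h)$ has bilinear combination on $\Omega$.

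## COMBINATION BY RULES OF HIGHER DEGREE

Polynomial rules of a fixed higher degree still need exponentially many coordinates. Here a single combination, followed by reading off one variance, is enough.

**Theorem 4.** Let $\rho:\Omega_0\to\mathbb R^N$ be any map. Suppose there are polynomials $F_0,F_1$, of degree at most $d$ in their first argument, such that for all $K,K'\in\Omega_0$
$$\bigl((K+K')^{-1}\bigr)_{11}=\frac{F_1(\rho(K),\rho(K'))}{F_0(\rho(K),\rho(K'))}, \tag{4}$$
with nonzero denominator. Then $\binom{N+d}{d}\ge\alpha_n$, and in particular $N\ge\alpha_n^{1/d}-1$.

Conversely, for $1\le d\le n$, the belief functions with a given $n$-dimensional label have a faithful code of length at most $(2ed)^{2\lceil n/d\rceil}$ that satisfies (4). For this code, combination is given by forms of degree $d$ in each argument whenever $\mathbf C_1\cap\mathbf C_2=0$.

*Proof:* Let $r(K)$ list the $M=\binom{N+d}{d}$ monomials of degree at most $d$ in $\rho(K)$. Write the denominator and numerator of (4) as $r(K)\cdot s_0(K')$ and $r(K)\cdot s_1(K')$. Let $\Delta=\det(K+K')$, and let $\Delta_1$ be the $(1,1)$ cofactor. Then
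$$r(K)\cdot\bigl(\Delta\,s_1(K')-\Delta_1s_0(K')\bigr)=0. \tag{5}$$

Regard (5) as a linear system for $r$ over the field $\mathbb R(K)$, with one equation for each $K'$. Choose a nonzero minor of largest order, and a point $K_1\in\Omega_0$ where it does not vanish. Give the free unknowns their values in $r(K_1)$, solve by Cramer's rule, and clear the denominator. This yields a polynomial solution $\tilde r(K)$ with $\tilde r(K_1)\sim r(K_1)$.

Now put $\tilde r$ in (5) and regard it as a system for $(s_0,s_1)$ over $\mathbb R(K')$. The same argument gives a polynomial solution $(\tilde s_0,\tilde s_1)$ that is a nonzero multiple of $(s_0,s_1)$ at some $K_1'$.

The polynomial $F(K,K')=\tilde r(K)\cdot\tilde s_0(K')$ is nonzero at $(K_1,K_1')$. By (5), it is divisible by the irreducible polynomial $\Delta$. Its coefficient matrix, with rows and columns indexed by monomials in $K$ and in $K'$, has rank at most $M$.

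The nonzero complex polynomials with these last two properties and degree at most $\deg F$ form a projective variety. The translations $(K,K')\mapsto(K+T,K'-T)$ preserve it and act unipotently. By Borel's theorem, it contains an invariant polynomial, which has the form $G(K+K')$ with $\det K$ dividing $G$. The rank of its coefficient matrix is the dimension of the span of the translates of $G$, which is $\operatorname{der}(G)$. Lemma 3 gives $M\ge\alpha_n$. The stated consequence follows from $M\le(N+1)^d$.

For the converse, put $k=\lceil n/d\rceil$ and $u=\exp\theta(\sum V_i^2)$. The element $u$ is invertible. The product $u\,m(\mathrm{Bel})$ codes the combination of Bel with the standard Gaussian, which is a Gaussian distribution $(\mu,\Sigma)$. By Lemma 1, its coordinates are the signed minors of $(\Sigma\mid\mu)$ times a scalar $t\neq0$.

Keep only the minors of order at most $k$. Their number is at most
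$$\Bigl(\sum_{j\le k}\binom{n+1}{j}\Bigr)^2\le\Bigl(\frac{e(n+1)}{k}\Bigr)^{2k}\le(2ed)^{2k}.$$
By Laplace expansion, $t^d$ times any minor is a form of degree $d$ in the coordinates kept. Multiplication by $u^{-1}$ then recovers $m(\mathrm{Bel})$ up to scale, so the short code is faithful.

To combine two short codes, we recover both full codes, multiply them, and shorten the result by the linear map just described. The variance in (4) is a ratio of two coordinates of the product. ∎

Thus a code of polynomial length can satisfy (4) only with degree $\Omega(n/\log n)$, while degree $n$ suffices with $O(n^2)$ coordinates. We do not know whether the logarithmic gap can be closed.
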